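# On the Continuous Relaxation of the Product Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Product Knapsack Problem asks for a set of items of bounded total weight whose profits, of either sign, have maximum product. Its natural nonlinear formulation has a continuous relaxation that can have exponentially many local maxima. We determine the complexity of this relaxation, for positive weights. For integer profits, a global optimum can be computed with $n\log^{O(1)}n$ arithmetic operations. For rational profits, the relaxation is weakly NP-hard. The boundary is given by the root $\gamma=3.591\ldots$ of $\gamma\ln\gamma=\gamma+1$. When the profits are restricted to a fixed finite union of intervals, the relaxation is NP-hard if the closure of a nondegenerate one meets $[-\gamma,-1)$, and polynomial otherwise. When no profit lies in $(-\gamma-\delta,-1)$, for small fixed $\delta>0$, it can be solved in polynomial time with exponent $(1+\gamma)/(2\delta)+O(1)$, and it contains $k$-SUM for $k=(1+\gamma)/\delta-O(1)$.

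**Keywords** Knapsack problem · Continuous relaxation · Complexity · Global optimization · Mixed integer nonlinear programming

## 1 Introduction

An instance of the *Product Knapsack Problem* (PKP) consists of items $N=\{1,\dots,n\}$, with weights $w_j$ and profits $p_j$, and a capacity $C$. One seeks a set of items of weight at most $C$ that maximizes the product of the profits. Throughout, weights and capacity are positive integers, profits are nonzero rationals, and an empty product equals 1.

D'Ambrosio, Furini, Monaci and Traversi [4] introduced PKP and gave three formulations. Two are integer linear programs in the logarithms of the profits, and their relaxations are analyzed in detail in [4]. The first of these relaxations, LP1, can be solved in linear time. The remaining formulation is nonlinear: it maximizes $\prod_j y_j$, where $y_j=1+(p_j-1)x_j$ and $x_j$ is binary. Its continuous relaxation is not studied in [4], and is the subject of this paper:

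$$\text{(CR)}\qquad z_{CR}=\max\Big\{\prod_{j\in N}\big(1+(p_j-1)x_j\big)\ :\ \sum_{j\in N}w_jx_j\le C,\ \ x\in[0,1]^n\Big\}.$$

Thus CR maximizes a single monomial over a box cut by one inequality. Equivalently, it selects the items independently at random so as to maximize the expected product, subject to a bound on the expected weight.

If all profits are positive, taking logarithms makes CR a concave problem. A negative profit gives a factor that changes sign, and there can then be $2^{n-1}$ strict local maxima. We ask whether CR can nevertheless be solved efficiently. The answer depends on the values that the profits are allowed to take: it is yes for integers, and no for rationals unless P = NP.

*Earlier work on PKP.* Besides the formulations, [4] gives a pseudo-polynomial dynamic program. Complete NP-hardness proofs are due to Halman et al. [9] and to Pferschy, Schauer and Thielen [12], who also give an FPTAS. These results concern binary solutions. We know of no previous result on the complexity of CR.

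*Other nonconvex allocation problems.* After taking logarithms, an item with negative profit has a setup cost followed by a concave return. This places CR close to resource allocation with S-shaped returns. Ginsberg [7] studied the case of identical returns, and Fravel, Hildebrand and Travis [5] solve a class of identical antisymmetric returns in linear time. Ağralı and Geunes [2] prove that the general problem is NP-hard and give a pseudo-polynomial algorithm. Approximation and branch-and-bound methods appear in [13, 14].

None of these results settles CR. Its return functions form one specific family, they differ from item to item in both scale and upper limit, and they are coupled by a parity condition. We borrow two ideas from this literature: exchanging allocations between items, and looking at the point of best average return [6, 7].

*Paper contribution.* Let $\gamma=3.591\ldots$ be the root of $\gamma\ln\gamma=\gamma+1$.

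- For integer profits, CR can be solved with $n\log^{O(1)}n$ arithmetic operations on numbers of polynomial length (Proposition 4).
- For profits in a fixed finite union of intervals, CR is NP-hard if the closure of a nondegenerate interval meets $[-\gamma,-1)$, and polynomial otherwise (Proposition 8). The hardness is only weak (Proposition 6).
- For $A>\gamma$ we give an explicit function $\kappa(A)$, which diverges as $A\to\gamma$. Instances with no profit in $(-A,-1)$ can be solved with exponent $\kappa(A)/2+O(1)$, and they contain $k$-SUM for every even $k<\kappa(A)$ (Propositions 5 and 7).
- With two capacity constraints, the relaxation is NP-hard even if all profits equal $-2$ (Proposition 9).

Sect. 2 studies the bound given by CR and the structure of its optimal solutions. Sect. 3 presents the algorithms, Sect. 4 proves the hardness results, and Sect. 5 concludes.

## 2 The continuous relaxation

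We first separate the choice of the signs from the choice of the magnitudes. We then introduce the threshold $\gamma$, compare CR with LP1, and derive the properties on which the algorithms rely.

### 2.1 Active sets and levels

Since $x=0$ has value 1, every optimal solution has positive value. Any factor lying in $(0,1)$ can therefore be improved by setting its variable to zero. In particular, we may delete the items with profit in $(0,1]$. Let

$$N^+=\{j:p_j>1\},\qquad N^-=\{j:p_j<0\},\qquad a_j=|p_j|,\qquad c_j=\frac{w_j}{|p_j-1|}.$$

We write $c(S)$ and $w(S)$ for sums over a set $S$, and $a(S)$ for $\prod_{j\in S}a_j$.

Call an item *active* if its factor $y_j$ is negative. In an optimal solution the active set $S\subseteq N^-$ has even size, and $x_j=0$ for $j\in N^-\setminus S$. We describe the other items by $v_j=|y_j|$. Item $j$ then uses capacity $w_jx_j=q_j(v_j)$, where

$$q_j(v)=c_j(v+1),\quad 0<v\le a_j\qquad (j\in N^-),$$
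$$q_j(v)=c_j(v-1),\quad 1\le v\le a_j\qquad (j\in N^+).$$

For any $S\subseteq N^-$ and any real $B$, define

$$z(S,B)=\max\Big\{\prod_{j\in S\cup N^+}v_j\ :\ \sum_{j\in S\cup N^+}q_j(v_j)\le B\Big\},$$

with each $v_j$ in the range above. The pair $(S,B)$ is *feasible* if $B>c(S)$, or if $S=\emptyset$ and $B=0$. Otherwise we set $z(S,B)=0$. Then

$$z_{CR}=\max\{z(S,C): S\subseteq N^-,\ |S|\text{ even}\}.$$

For fixed $S$ this is a standard water-filling problem (see, e.g., [3]). For $\mu\in(0,\infty]$, let $v_j(\mu)$ be the point of the range of $v_j$ that maximizes $\ln v-q_j(v)/\mu$, and let $\psi_j(\mu)$ be the maximum. Thus $v_j(\mu)=\min\{a_j,\mu/c_j\}$, except that this value is raised to 1 if it is smaller than 1 and $j\in N^+$. The function

$$W_S(\mu)=\sum_{j\in S\cup N^+}q_j(v_j(\mu))$$

is continuous, non-decreasing and piecewise linear, with at most $2n$ breakpoints. We call $\mu$ a *level* of $(S,B)$ if $W_S(\mu)=B$, or if $\mu=\infty$ and $W_S(\infty)\le B$. Every feasible pair has a level. If $W_S(\Delta)\le B$, a level can be chosen that is at least $\Delta$. Lagrangian duality and the strict concavity of the logarithm give the following.

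**Observation 1** *For every feasible pair $(S,B)$ and every $\mu\in(0,\infty]$,*

$$\ln z(S,B)\le \frac B\mu+\sum_{j\in S\cup N^+}\psi_j(\mu).\tag{1}$$

*If $\mu$ is a level of $(S,B)$, then equality holds and $v(\mu)$ is the unique optimal solution.*

Consequently $z(S,B)$ is non-decreasing and log-concave in $B$. For rational $B$ it is rational, and can be computed with $O(n\log n)$ operations.

Each even set $S$ with $c(S)<C$ yields a strict local maximum of CR. For example, if $p_j=-4$ and $w_j=5$ for all $j$, and $C=2n$, there are $2^{n-1}$ of them.

### 2.2 The threshold

The logarithmic return of an active item per unit of capacity is $\varphi(v_j)/c_j$, where

$$\varphi(v)=\frac{\ln v}{1+v}.$$

The derivative of $\varphi$ has the sign of $1+1/v-\ln v$. Hence $\varphi$ strictly increases on $(0,\gamma]$ and strictly decreases on $[\gamma,\infty)$. The same constant occurs, for other reasons, in the minimum latency problem [8].

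Consider $m$ active items with the same coefficient $c_j$, each having $v_j=A$. Spreading their capacity evenly over $m+2$ such items preserves the parity and gives each item the value

$$u_m=\frac{mA-2}{m+2}<A,\qquad\text{so that}\qquad (m+2)(1+u_m)=m(1+A).\tag{2}$$

If $u_m>0$, the product is multiplied by

$$\frac{u_m^{\,m+2}}{A^m}=\exp\big(m(1+A)(\varphi(u_m)-\varphi(A))\big).\tag{3}$$

For $1<A\le\gamma$ this ratio is always smaller than 1. For $A>\gamma$, let $A^*\in(1,\gamma)$ be defined by $\varphi(A^*)=\varphi(A)$, and let

$$\kappa(A)=\frac{2(1+A^*)}{A-A^*}.$$

By (2), $u_m-A^*$ has the sign of $m-\kappa(A)$. We obtain:

**Observation 2** *Let $A>1$ and $u_m>0$. The ratio (3) exceeds 1 if $A>\gamma$ and $m>\kappa(A)$. It is smaller than 1 if $A\le\gamma$, or if $A>\gamma$ and $m<\kappa(A)$.*

The function $\kappa$ is strictly decreasing. Since $\varphi(8)=\varphi(2)$, we have $\kappa(8)=1$, and hence $\kappa(9)<1$. Since $\varphi''(\gamma)<0$, we have $(\gamma+\delta)^*=\gamma-\delta+O(\delta^2)$, and so

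$$\kappa(\gamma+\delta)=\frac{1+\gamma}{\delta}+O(1)\qquad(\delta\to0^+).\tag{4}$$

### 2.3 Comparison with the linear relaxation

Let $z_{PKP}$ be the optimal value of PKP. As shown in [4], the value $opt(LP1)$ is the maximum of $\sum_j x_j\ln a_j$ over the feasible region of CR. The threshold $\gamma$ also determines the quality of the bound $z_{CR}$.

**Proposition 1** *If all profits lie in $[-\gamma,-1]$, then $z_{CR}\le e^{opt(LP1)}\le\gamma^2z_{PKP}$. For every fixed rational $p>1$ or $p<-\gamma$, there are instances with all profits equal to $p$ for which $z_{CR}/z_{PKP}$ grows exponentially with $n$.*

*Proof* Let $1\le a_j\le\gamma$. If item $j$ is active, then $1+v_j=(1+a_j)x_j$, and therefore

$$\ln|y_j|=(1+v_j)\varphi(v_j)\le(1+a_j)x_j\,\varphi(a_j)=x_j\ln a_j.\tag{5}$$

If it is not active, then $|y_j|\le1\le a_j^{x_j}$. This proves the first inequality. For the second, take a basic optimal solution of LP1. Remove its fractional item, if any, and at most one more item to restore the parity. Each removal loses a factor of at most $\gamma$.

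For the last claim, choose a rational $\xi\in(0,1)$ with $|1+(p-1)\xi|>|p|^\xi$. For $p>1$ take $\xi=1/2$. For $p<-\gamma$ take $\xi$ close to $(1+\gamma)/(1+|p|)$, which works because $\varphi(\gamma)>\varphi(|p|)$. Use unit weights and $C=\xi n$, where $n$ is even and $\xi n$ is an integer. Then $z_{CR}\ge|1+(p-1)\xi|^n$, while $z_{PKP}\le|p|^{\xi n}$. □

### 2.4 Structure of optimal solutions

Number the items of $N^-$ first, by non-decreasing $c_j$. The words *prefix*, *before* and *after* refer to this order. A *class* is the set of all items of $N^-$ with a given profit.

Among the optimal solutions $(S,v)$ of CR, fix one that minimizes $\sum_{j\in S}j$, and call it *canonical*. Let $\mu$ be a level of $(S,C)$, and let

$$U=\{j\in N^-:c_ja_j>\mu\}.$$

The items of $N^-\setminus S$ are called *missing*.

**Proposition 2** *The canonical solution has the following properties.*

1. *If $j$ is missing and $i\in S$ comes after $j$, then $v_i>a_j$.*
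2. *$S$ meets every class in a prefix of that class, and meets $U$ in a prefix of $U$. Every $j\in S\setminus U$ has $x_j=1$.*
3. *At most one item of $S$ has $a_j\le1$.*
4. *Let $A>\gamma$, and let $h<\ell$ be missing items with $a_h,a_\ell\ge A$. Then at most $\kappa(A)$ items of $S$ come after $\ell$.*

*Proof* If $v_i\le a_j$, replace $i$ by $j$, giving $j$ the value $v_i$. The product is unchanged, no more capacity is used, and the sum of the indices decreases. This proves 1.

If $j<i$ are in the same class and $i\in S$, then $v_i\le a_i=a_j$. If they are both in $U$ and $i\in S$, then $v_i=\mu/c_i\le\mu/c_j<a_j$. In both cases $j\in S$ by 1. For $j\in S\setminus U$ we have $v_j(\mu)=a_j$, that is, $x_j=1$. This proves 2.

Two active items with $a_j\le1$ could be removed together without decreasing the product, which proves 3.

Finally, suppose that $m>\kappa(A)$ items of $S$ come after $\ell$. Each of them has $c_i\ge c_\ell$ and, by 1, $v_i>A$. Let $u=u_m$, so that $A^*<u<A$, and multiply each of these $m$ values by $u/A$. By (2), the capacity released is at least

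$$m\,c_\ell(A-u)=2c_\ell(1+u).$$

This suffices to activate both $h$ and $\ell$ with value $u$. The product is multiplied by $u^{m+2}/A^m$, which exceeds 1 by Observation 2. This contradicts optimality. □

## 3 Exact algorithms

We give three algorithms. The first is near-linear for integer profits. The second covers every profit set on the easy side of the threshold. The third is pseudo-polynomial and applies to all instances. All numbers that they handle are rationals of polynomial encoding length.

### 3.1 Integer profits

Let $L=\{j\in N^-:a_j\ge9\}$. We first show that the canonical solution has few possible intersections with $L$.

**Proposition 3** *With $O(n\log n)$ operations one can list $O(n\log n)$ subsets of $L$, one of which is $S\cap L$. Each is a prefix of $L$ with at most one item deleted, and is specified by two indices.*

*Proof* We list all prefixes of $L$. Suppose that $S\cap L$ is not a prefix. Let $t$ be its last item, and let $h<t$ be the first missing item of $L$. Since $\kappa(9)<1$, Proposition 2(4) shows that $h$ is the only missing item of $L$ before $t$. It remains to restrict $t$ to $O(\log n)$ possibilities.

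One possibility is the last item of $L$. Otherwise $t$ has a successor $t'$ in $L$, which is missing, and no item of $S$ comes after $t'$. Let $c^*$ be the largest coefficient $c_j$, $j\in L$, such that

$$W_\emptyset(9c_j)+9c_j\le C.\tag{6}$$

We claim that $c^*$ exists and that

$$c_t\le c^*,\qquad c_{t'}>\tfrac65\,c_t,\qquad c_{t'}>c^*/n.\tag{7}$$

By Proposition 2(1) we have $v_t>a_h\ge9$, so $\mu\ge c_tv_t>9c_t$. Hence

$$C\ge W_\emptyset(\mu)+q_t(v_t)>W_\emptyset(9c_t)+9c_t.$$

Thus $t$ satisfies (6), which proves the first inequality.

Suppose that $c_{t'}\le\frac65c_t$. Multiplying $v_t$ by $2.1/9$ releases more than $6.9c_t$. Activating $h$ and $t'$ with value $2.1$ requires at most $3.1\cdot2.2\,c_t=6.82c_t$. The product is multiplied by $2.1^3/9>1$, a contradiction. This proves the second inequality.

For the third, let $\Delta=6c_{t'}$, which is enough capacity to activate $h$ and $t'$ with value 2. If $W_S(\Delta)\le C-\Delta$, then $(S,C-\Delta)$ has a level $\mu'\ge\Delta$. Applying (1) with $\mu'$ gives $\ln z(S,C)\le\ln z(S,C-\Delta)+1$. Therefore

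$$z(S\cup\{h,t'\},C)\ge4\,z(S,C-\Delta)\ge\frac4e\,z(S,C),$$

again a contradiction. Hence $C<W_S(\Delta)+\Delta$. Every $j\in S$ has $q_j(v_j(\Delta))\le c_j+\Delta\le7c_{t'}$, and $|S|\le n-2$. It follows that

$$C<W_\emptyset(6c_{t'})+7nc_{t'}.$$

If $c_{t'}\le c^*/n$, the right-hand side is at most $W_\emptyset(9c^*)+9c^*\le C$, which is impossible. This proves (7).

Let $t_1<\dots<t_s$ be all the items that satisfy (7). Then $c_{t_{i+1}}>\max\{\frac65c_{t_i},c^*/n\}$ and $c_{t_s}\le c^*$, so $s\le2+\log_{6/5}n$. The value $c^*$ is found by binary search, and the items $t_i$ by one scan. For each candidate $t$ we list all choices of $h$. □

To choose the other active items, we use a Lenstra-type algorithm of Veselov, Gribanov, Zolotykh and Chirkov. A function $\Phi$ on a set $D\subseteq\mathbb Z^d$ is *discrete convic* if $\Phi(k')\ge\Phi(k)$ whenever $k,k',k^1,\dots,k^s\in D$ satisfy

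$$k'=k+\sum_i\alpha_i(k-k^i),\qquad\alpha_i\ge0,\qquad\Phi(k^i)\le\Phi(k)\ \text{ for all } i.\tag{8}$$

By [15, Theorem 1], a discrete convic function on the integer points of a ball of radius $r$ centered at the origin can be minimized with $2^{O(d^2\log d)}\log r$ comparisons of its values at integer points. The algorithm has bit complexity $2^{O(d^2\log d)}\log^{O(1)}r$.

**Proposition 4** *If the profits take at most $d$ distinct values in $(-9,0)$, then CR can be solved with $2^{O(d^2\log d)}\,n\log^{O(1)}n$ arithmetic operations. In particular, $n\log^{O(1)}n$ operations suffice for integer profits.*

*Proof* Let $G_1,\dots,G_d$ be the classes outside $L$. Fix a set $T$ from the list of Proposition 3. For an integer vector $k$ with $0\le k_i\le|G_i|$, let $S(k)$ consist of $T$ and the first $k_i$ items of each $G_i$. By Proposition 2(2), it suffices to maximize $z(S(k),C)$ over the vectors $k$ for which $|S(k)|$ is even, for every $T$. If $d=0$ there is only one set to evaluate for each $T$, so assume $d\ge1$.

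The coefficients $c_j$ are non-decreasing within each class. Hence $c(S(k))$ extends to a convex function $\hat c$ on $\mathbb R^d$, by linear interpolation and extrapolation in each coordinate. The function

$$g(k)=\max\Big\{\hat c(k)-C,\ \ \max_i(-1-k_i),\ \ \max_i(k_i-|G_i|-1)\Big\}$$

is convex. At an integer point, $g(k)<0$ holds exactly when $S(k)$ is defined and $(S(k),C)$ is feasible. For $k\in\mathbb Z^d$, set

$$\Phi(k)=\begin{cases}-z(S(k),C)&\text{if }g(k)<0,\\ g(k)&\text{otherwise.}\end{cases}$$

We show that $\Phi$ is discrete convic. Under (8), $k$ is a convex combination of $k'$ and the points $k^i$, with a positive coefficient on $k'$. Therefore every convex function $H$ with $H(k^i)\le H(k)$ for all $i$ satisfies $H(k')\ge H(k)$.

If $g(k)\ge0$, then $g(k^i)\le g(k)$ for all $i$. Taking $H=g$ gives $\Phi(k')\ge\Phi(k)$.

If $g(k)<0$, let $\nu$ be a level of $(S(k),C)$. Within a class, $\psi_j(\nu)$ is non-increasing in $j$, because the items have the same range and non-decreasing $c_j$. Hence

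$$\Lambda(\tilde k)=\frac C\nu+\sum_{j\in S(\tilde k)\cup N^+}\psi_j(\nu)$$

extends to a concave function on $\mathbb R^d$. By (1), $\Lambda(\tilde k)\ge\ln z(S(\tilde k),C)$ at every integer point with $g(\tilde k)<0$, and equality holds at $k$. Since $\Phi(k^i)\le\Phi(k)<0$, we get $\Lambda(k^i)\ge\Lambda(k)$ for all $i$. Taking $H=-\Lambda$ gives $\Lambda(k')\le\Lambda(k)$. Thus either $g(k')\ge0$ or $z(S(k'),C)\le z(S(k),C)$. In both cases $\Phi(k')\ge\Phi(k)$.

To impose the parity, enumerate the vectors $\rho\in\{0,1\}^d$ for which $|T|+\sum_i\rho_i$ is even. Each function $k\mapsto\Phi(2k+\rho)$ is discrete convic, and we minimize it on the ball of radius $dn$.

It remains to evaluate $\Phi$ quickly. The function $g$ is evaluated from prefix sums. For $z$, build a balanced binary tree over each of $L,G_1,\dots,G_d$. At each node, store its items sorted by $c_ja_j$, together with prefix sums of $w_j$ and $c_j$ and prefix products of $a_j$ and $c_j$. For $N^+$, store the same data in two lists, sorted by $c_j$ and by $c_ja_j$. This takes $O(n\log^2n)$ operations.

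The set $S(k)$ is a union of at most $d+2$ ranges in the trees. For given $\nu$, we can therefore compute $W_{S(k)}(\nu)$ and $\prod_jv_j(\nu)$ with $O(d\log^2n)$ operations, using repeated squaring for the power of $\nu$. A binary search over the breakpoints, followed by linear interpolation, finds a level. One evaluation thus costs $O(d\log^3n)$ operations.

There are $O(n\log n)$ sets $T$, and the bound follows. For integer profits, $d\le8$. □

### 3.2 Profits away from the threshold

We now allow arbitrary profits up to a distance $A-\gamma$ from the threshold. The algorithm combines Proposition 2 with the meet-in-the-middle method of Horowitz and Sahni [10] and with monotone matrix searching [1]. It does not use [15]. We write $|I|$ for the encoding length of the instance.

**Proposition 5** *Fix a rational $A>\gamma$. If the profits take at most $d$ distinct values in $(-A,-1)$, then CR can be solved in time $(n+1)^{d+\kappa(A)/2}\,|I|^{O(1)}$. The exponent of $|I|$ does not depend on $A$ or $d$.*

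*Proof* Let $\ell$ be the second missing item with $a_\ell\ge A$, and put $\ell=\infty$ if there is none. Let $R$ be the union of four parts of the canonical set $S$:

- its items with $a_j\le1$;
- its items with $1<a_j<A$;
- its items with $a_j\ge A$ that come before $\ell$;
- its items in $U$.

By Proposition 2, these parts have at most $n+1$, $(n+1)^d$, $(n+1)^2$ and $(n+1)^2$ possibilities, respectively. For the last part, note that $U$ is determined by the position of $\mu$ among the numbers $c_ja_j$. We enumerate all the resulting sets $R$.

For the correct $R$, the set $F=S\setminus R$ has at most $m=\lfloor\kappa(A)\rfloor$ items, all with $x_j=1$. Hence

$$z_{CR}=a(F)\,z(R,C-w(F)).\tag{9}$$

Conversely, for any disjoint $R,F\subseteq N^-$ with $|R|+|F|$ even, the right-hand side of (9) is either zero or the value of a feasible solution.

Write $F=X\cup Y$, where $|X|,|Y|\le\lceil m/2\rceil$ and some index $\tau$ separates $X$ from $Y$. Enumerate $\tau$ and the parity of $|X|$, which fixes the parity of $|Y|$. List the candidates for $X$ and for $Y$ by non-decreasing weight. Each list has length at most $Q=(n+1)^{\lceil m/2\rceil}$. We need the largest entry of the matrix

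$$E(X,Y)=a(X)\,a(Y)\,z(R,C-w(X)-w(Y)).$$

Let $X$ precede $X'$, and let $Y$ precede $Y'$. Since $z(R,\cdot)$ is non-decreasing and log-concave,

$$E(X,Y)\,E(X',Y')\le E(X,Y')\,E(X',Y).\tag{10}$$

Suppose that $Y$ is the leftmost maximum of row $X$ and that $Y'$ is the leftmost maximum of row $X'$. Then $E(X',Y')>E(X',Y)\ge0$, which implies $E(X,Y)>0$. Together with $E(X,Y)\ge E(X,Y')$, this contradicts (10).

The position of the leftmost maximum is therefore non-increasing from row to row. Solving the middle row and recursing on both halves finds all row maxima with $O(Q\log Q)$ evaluations of $z$. Multiplying by the number of enumerated choices gives the bound. □

### 3.3 Dynamic programming

The dynamic program of [4] computes, in $O(nC)$ operations, the largest and the smallest product of a set of weight at most $s$, for all $s=0,\dots,C$. It can be used to solve CR as well.

**Proposition 6** *For arbitrary rational profits, CR can be solved with $O(n^3C\log n)$ arithmetic operations.*

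*Proof* Enumerate the $O(n)$ possible sets $U$, and run the dynamic program on $N^-\setminus U$. All these profits are negative. For each $s$ and each parity, we thus obtain the largest $a(F)$ over the sets $F\subseteq N^-\setminus U$ of that parity with $w(F)\le s$, whenever such a set exists.

For every prefix $R$ of $U$ and every $s$, multiply the entry whose parity is that of $|R|$ by $z(R,C-s)$. Every nonzero result is the value of a feasible solution. By Proposition 2(2), the choice $R=S\cap U$ and $s=w(S\setminus U)$ gives $z_{CR}$. There are $O(n^2C)$ evaluations of $z$. □

## 4 Computational complexity

In $k$-SUM, one is given non-negative integers $b_1,\dots,b_n$ and $\beta$, and asks whether some set $S$ of exactly $k\le n$ indices has $b(S)=\beta$. If $k$ is part of the input, the problem is NP-hard even for even $k$, by padding a Subset Sum instance with zeros.

The exchange (2) was the source of our algorithms. We now show that CR encodes $k$-SUM whenever this exchange strictly decreases the product.

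**Proposition 7** *Let $A>1$ and $\eta>0$ be rational, and let $k\ge2$ be even. Assume that $A\le\gamma$, or that $A>\gamma$ and $k<\kappa(A)$. From an instance of $k$-SUM one can construct, in time polynomial in the encoding lengths of the instance, $A$ and $\eta$, a rational $Z$ and an $n$-item instance of CR such that:*

- *all profits lie in $[-A-\eta,-A]$, and $w_j\le C$ for all $j$;*
- *$z_{CR}\ge Z$ if and only if the $k$-SUM instance has a solution.*

*Proof* Let $M=\max\{1,\beta,b_1,\dots,b_n\}$. For a small rational $\varepsilon>0$, define

$$p_j=-A(1+\varepsilon b_j),\qquad w_j=(1+A)(1+4\varepsilon b_j),$$
$$C=(1+A)(k+4\varepsilon\beta),\qquad Z=A^k(1+\varepsilon\beta).$$

The weights and the capacity can be scaled to integers at the end, which does not change CR.

Put $u=C/(k+2)-1$, which is positive. We require

$$4\varepsilon M^2<1,\qquad A\varepsilon M<\eta,\qquad(1+\varepsilon M)^k<A^2,\qquad u<A,\qquad u^{k+2}<A^k.\tag{11}$$

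At $\varepsilon=0$ we have $u=u_k$, so all these inequalities hold, the last one by Observation 2. They are strict polynomial inequalities in $\varepsilon$, of degree at most $k+2$, with rational coefficients of polynomial length. Hence they hold after polynomially many halvings of $\varepsilon$, starting from 1, and they can be tested exactly. The profits then lie in the required interval, and

$$c_j\ge1,\qquad c_ja_j\le w_j\le2(1+A)\le C.\tag{12}$$

Suppose that $|S|=k$ and $b(S)=\beta$. The incidence vector of $S$ has weight $C$ and value $A^k\prod_{j\in S}(1+\varepsilon b_j)\ge Z$.

Now suppose that there is no such set. Let $(S,v)$ be a feasible solution with $s=|S|$ even. We show that its value is smaller than $Z$.

If $s\le k-2$, the value is at most $(A(1+\varepsilon M))^{k-2}<A^k$.

If $s\ge k+2$, then (12) gives $\sum_{j\in S}(1+v_j)\le C$. By the inequality of arithmetic and geometric means, the value is at most

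$$(C/s-1)^s=\exp\big(C\varphi(C/s-1)\big),\qquad\text{where }0<C/s-1\le u.$$

By (11),

$$C\varphi(u)=(k+2)\ln u<k\ln A\le C\varphi(A).$$

Since $u<A$, this forces $u<\gamma$. As $\varphi$ increases on $(0,\gamma]$, the value is at most $\exp(C\varphi(u))=u^{k+2}<A^k$.

Finally, let $s=k$. We claim that

$$\sum_{j\in S}\ln v_j\le k\ln A+\varepsilon(\beta-1).\tag{13}$$

We have $\sum_{j\in S}\ln a_j\le k\ln A+\varepsilon b(S)$, which proves (13) if $b(S)\le\beta-1$. Otherwise $b(S)\ge\beta+1$, and feasibility requires

$$\sum_{j\in S}c_j(a_j-v_j)\ge w(S)-C=4(1+A)\,\varepsilon\,(b(S)-\beta).$$

Using $\ln(a_j/v_j)\ge(a_j-v_j)/a_j$ and (12), we obtain

$$\sum_{j\in S}\ln\frac{a_j}{v_j}\ge\sum_{j\in S}\frac{c_j(a_j-v_j)}{2(1+A)}\ge2\varepsilon\,(b(S)-\beta).$$

Hence $\sum_{j\in S}\ln v_j\le k\ln A+\varepsilon(2\beta-b(S))$, and (13) follows again. Since $\varepsilon\beta^2<1$,

$$\ln Z\ge k\ln A+\varepsilon\beta-\tfrac12\varepsilon^2\beta^2>k\ln A+\varepsilon(\beta-1).$$

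Thus $z_{CR}<Z$. □

We can now state the classification.

**Proposition 8** *Let $\Pi$ be a fixed finite union of real intervals, possibly together with all the integers. Consider CR with profits restricted to $\Pi$. If the closure of one of the nondegenerate intervals meets $[-\gamma,-1)$, the problem is weakly NP-hard. Otherwise it can be solved in polynomial time.*

*Proof* In the second case, every nondegenerate interval has its right endpoint below $-\gamma$ or its left endpoint at or above $-1$. Hence $\Pi\cap(-A,-1)$ is finite for some rational $A>\gamma$, and Proposition 5 applies.

In the first case there are two possibilities. If $\Pi$ contains a nondegenerate subinterval of $(-\gamma,-1)$, choose fixed rationals $A$ and $\eta$ such that $[-A-\eta,-A]$ lies in it. Proposition 7 then applies to every even $k$.

Otherwise $\Pi$ contains $(-\gamma-2\eta,-\gamma)$ for some rational $\eta>0$. By (4), there is a constant $\theta\in(0,\eta)$ such that $\kappa(A)>k$ whenever $\gamma<A<\gamma+\theta/k$. Given $k$, a rational $A$ in this range with $O(\log k)$ bits can be computed by bisection on the equation defining $\gamma$. Proposition 7 applies again.

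In both cases the problem is NP-hard, and it has a pseudo-polynomial algorithm by Proposition 6. □

In particular, profits cannot be made integral by scaling, as weights can. Multiplying the profits of a hard instance by their common denominator produces an instance covered by Proposition 4.

Propositions 5 and 7 also describe how the complexity grows near the threshold. Suppose that no profit lies in $(-A,-1)$, where $A=\gamma+\delta$ is rational. By (4), CR can be solved with exponent $(1+\gamma)/(2\delta)+O(1)$, and it contains $k$-SUM for $k=(1+\gamma)/\delta-O(1)$. Our exponent therefore agrees, up to an additive constant, with the meet-in-the-middle exponent $k/2$. A smaller leading coefficient for CR would give a leading coefficient below $1/2$ for $k$-SUM.

Moreover, Pătraşcu and Williams [11] show that $k$-SUM on numbers of $O(k\log n)$ bits has no $n^{o(k)}$ algorithm unless the Exponential Time Hypothesis fails. Under this hypothesis, the exponent for CR cannot be $o(1/\delta)$.

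We finally show that the tractability of integer profits depends on having a single capacity constraint.

**Proposition 9** *With two capacity constraints, the continuous relaxation is NP-hard even if all profits equal $-2$.*

*Proof* Take an instance of $k$-SUM with $k\ge2$ even, and define $M$ as above. Impose

$$\sum_j(M+1+b_j)x_j\le k(M+1)+\beta,\qquad\sum_j(M+1-b_j)x_j\le k(M+1)-\beta.$$

Adding the two constraints gives $\sum_jx_j\le k$. As in (5), $|1-3x_j|\le2^{x_j}$, with equality only for $x_j\in\{0,1\}$. Hence a feasible solution of value at least $2^k$ must be binary, with exactly $k$ ones. Such a vector has value $2^k$, and it satisfies both constraints exactly when $\sum_jb_jx_j=\beta$. □

## 5 Conclusions

We have determined the complexity of the continuous relaxation of the nonlinear PKP formulation. With integer profits it can be solved globally in a near-linear number of arithmetic operations, despite its exponentially many local maxima. With rational profits it is weakly NP-hard, and for finite unions of intervals the hard profit sets are characterized by the constant $\gamma$.

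The same constant governs the strength of the bound. If all profits lie in $[-\gamma,-1]$, the relaxation is within a factor $\gamma^2$ of the optimum. Any profit below $-\gamma$ or above 1 admits instances with an exponential gap.

Our results are worst-case statements, and we have made no computational tests. The constant hidden in Proposition 4 is large, because of the general algorithm used in dimension eight. It would be interesting to find a direct near-linear method for integer profits, or one that matches the linear time of LP1.
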